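\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}
  {\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}
  {\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asection}[1]{\begin{center}{\it #1}\end{center}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\XB}{\bar{\bar X}_B}
\newcommand{\SE}{\widehat{\mathrm{SE}}{}^2}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Binomial Proof of the Variance Formula for Sequential Addressing Subsampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sequential addressing subsampling (SAS) estimates a mean from $B$ randomly placed blocks of $n$ consecutive records in a file of $N$ records. The main theorem of Pan et al.\ (2021) states that the variance of the estimator is asymptotic to $\sigma^2\{(nB)^{-1}+N^{-1}\}$. We prove this in a few lines from the fact that the number of times a record is read is binomial. No covariance between blocks is computed. The proof gives an explicit error bound and needs only $n/N\to0$. The extension to smooth functions of the mean is recovered without the condition $\sqrt N=o(n)$. We also find the exact asymptotic variance of the squared standard error, which corrects the rate stated by Pan et al.

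\medskip\noindent
KEY WORDS: Binomial counts; Overlapping blocks; Sequential addressing subsampling.
\end{abstract}

\csection{INTRODUCTION}

A dataset that does not fit in memory has to be sampled from a disk, where consecutive records are much cheaper to read than scattered ones. For this reason, Pan et al.\ (2021) introduced {\it sequential addressing subsampling} (SAS). A file of $N$ records is shuffled once, $B$ blocks of length $n$ are read from random positions, and the block means are averaged. Their main result, Theorem 1, says that this average $\XB$ satisfies
\begin{equation}\label{main}
\var(\XB)=\sigma^2\Big(\frac1{nB}+\frac1N\Big)\{1+o(1)\}
\end{equation}
when $n,B,N\to\infty$ and $n/N\to0$. Their standard error and their theory for general statistics are both built on it.

The sampling scheme is that of the moving block bootstrap (K\"unsch, 1989; Liu and Singh, 1992). Related results are available for uniformly random subsets (Zou et al., 2021, Theorem 1) and for deterministic blocks (Politis, 2021); see Li et al.\ (2024) for a review. The only proof of (\ref{main}) known to us is the original one. It conditions on the data and splits the variance in two, as is customary for incomplete $U$-statistics (Blom, 1976). This brings in an auxiliary estimator, the average of all possible block means. A separate lemma finds its variance by sorting the pairs of blocks by lag, evaluating the cross moment at each lag, summing these in closed form, and expanding the resulting rational function.

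All of these steps can be avoided by summing over records instead of blocks. The estimator is a weighted mean in which each record is weighted by the number of times it is read. The records are uncorrelated, so there are no cross terms, and the dependence between the weights is irrelevant. Each count is binomial. Its variance produces the term $1/(nB)$, and its squared mean produces the term $1/N$.

The ingredients are classical. Describing a resample by its counts goes back to Efron (1979), and measuring precision by the sum of squared weights is standard in survey sampling (Kish, 1965). The uneven coverage of the two ends of the file is well known for the moving block bootstrap, and is removed by the circular scheme of Politis and Romano (1992). Our observation is that an upper bound on the coverage probabilities is all that (\ref{main}) requires.

This paper makes three contributions. First, it gives the short proof of (\ref{main}), with weaker assumptions and a finite-sample error bound. That proof is Appendix A, which uses no lemma. Second, it recovers Theorems 2 and 4 of Pan et al., the latter under a weaker condition on $n$. Third, it shows that the variance rates in their Theorems 3 and 5 fail when $nB/N\to\infty$, and replaces them by exact asymptotics. Our theorems are numbered to match the arXiv version of their paper, to which all our comments refer.

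Section 2 sets up the model and the counts, and Section 3 states the results. Section 4 compares the corrected rate with published simulations. Section 5 concludes, and the proofs follow in the appendix.

\csection{SEQUENTIAL ADDRESSING SUBSAMPLING}

\csubsection{The Sampling Scheme}

Write $X_1,\dots,X_N$ for the shuffled records. Fix $1\le n\le N$ and put $K=N-n+1$. The starting points $k_1,\dots,k_B$ are independent, uniform on $\{1,\dots,K\}$, and independent of the data. The $b$th block is $S_b=\{k_b,\dots,k_b+n-1\}$, and
\[
\bar X_{(b)}=\frac1n\sum_{i\in S_b}X_i,\qquad \XB=\frac1B\sum_{b=1}^B\bar X_{(b)}.
\]
This is the model analyzed by Pan et al.\ (2021).

\csubsection{The Counts}

For $1\le i\le N$, let $M_i=\#\{b:i\in S_b\}$ be the number of times record $i$ is read, and let $\pi_i=P(i\in S_1)$. Since the blocks are drawn independently, $M_i$ is binomial with parameters $B$ and $\pi_i$. A block contains $n$ records, and a record lies in at most $n$ of the $K$ possible blocks. Hence
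\begin{equation}\label{pi}
\sum_{i=1}^N\pi_i=n,\qquad \pi_i\le n/K.
\end{equation}
No other property of the scheme is needed for Theorems 1 and 2.

\csection{THEORETICAL RESULTS}

\csubsection{Notations}

Throughout, $E(X_i)=\mu$ and $\var(X_i)=\sigma^2\in(0,\infty)$. In Theorems 1 and 2 the $X_i$ need only be uncorrelated. In the remaining results they are independent and identically distributed with $E(X_i-\mu)^4=\gamma\sigma^4<\infty$, which is the setting of Pan et al. We abbreviate
\[
v=\frac1{nB}+\frac1N,\qquad c=nv=\frac1B+\frac nN,\qquad \tau=\frac2B+\frac{4n}{3N}.
\]
Note that $c\le\tau\le2c$.

\csubsection{The Sample Mean}

The main theorem holds in the following finite-sample form.

\begin{theorem}
For all $1\le n\le N$ and $B\ge1$, we have $E(\XB)=\mu$ and
\[
\bigg|\frac{\var(\XB)}{\sigma^2v}-1\bigg|\le\frac{n}{N-n+1}.
\]
In particular, (\ref{main}) holds whenever $n/N\to0$, uniformly in $B$.
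\end{theorem}

\noindent
See Appendix A for the proof. Neither $n$ nor $B$ has to diverge. The bound is sharp to first order in $n/N$, because the left side equals $n/(N+n)$ when $B=1$.

\csubsection{The Inference of Sample Mean}

For $B\ge2$, Pan et al.\ estimate $\var(\XB)$ by
\[
\SE(\XB)=\frac{c}{B-1}\sum_{b=1}^B\big(\bar X_{(b)}-\XB\big)^2.
\]

\begin{theorem}
For all $1\le n\le N$ and $B\ge2$,
\begin{gather*}
\sigma^2v\,(1-n/K)\le E\big\{\SE(\XB)\big\}\le\sigma^2v\,(1-n/N),\\
\frac{n\sigma^2}{N^2}\le\var(\XB)-E\big\{\SE(\XB)\big\}\le\frac{2n\sigma^2}{NK}.
\end{gather*}
\end{theorem}

\noindent
Appendix B derives this from the identity behind Theorem 1. When $n/N\to0$, the bias is therefore of exact order $n/N^2$.

The remaining results rest on two moment bounds. From now on, a bar over a letter other than $X$ denotes the average over $b=1,\dots,B$.

\begin{lemma}
Suppose that $n/N\to0$.

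{\rm(i)} $E(\XB-\mu)^4=O(v^2)$.

{\rm(ii)} Let $H_b=h(X_{k_b},\dots,X_{k_b+n-1})$ have mean zero. For $m\in\{2,4\}$,
\[
E(\bar H^m)\le(m-1)\Big(\frac1B+\frac{2n}K\Big)E(H_1^m)=O(c)\,E(H_1^m).
\]
\end{lemma}

\noindent
The lemma is proved in Appendix C. Part (i) is the third moment of a binomial. Part (ii) adapts the usual subsampling argument that most pairs of blocks are disjoint (Politis and Romano, 1994).

\begin{theorem}
If $n,B\to\infty$ and $n/N\to0$, then
\[
\var\big\{\SE(\XB)\big\}=\sigma^4v^2\Big(\frac2B+\frac{4n}{3N}\Big)\{1+o(1)\}.
\]
\end{theorem}

\noindent
Appendix D contains the proof. The constant $4/3$ is the familiar one for overlapping batch means (Meketon and Schmeiser, 1984; K\"unsch, 1989).

\medskip\noindent{\bf Remark 1.} Theorem 3 of Pan et al.\ has $O(B^{-1}+N^{-1}+n^2N^{-2})$ in place of $\tau$. Since $N^{-1}$ and $n^2N^{-2}$ are both $o(n/N)$, that bound holds if and only if $nB=O(N)$. This includes the range they recommend in practice. It fails, for example, when $n=\lfloor N^{2/3}\rfloor$ and $B=N$. The missing term comes from the covariances between squared means of overlapping blocks.

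\csubsection{General Statistics}

For $\theta=g(\mu)$, Pan et al.\ consider $\tilde\theta_B=g(\XB)$ and $\hat\theta_B=B^{-1}\sum_bg(\bar X_{(b)})$. We keep their smoothness condition, in which dots denote derivatives.
\begin{itemize}
\item[(C1)] The function $g$ is twice differentiable, and $|\ddot g|\le C_{\max}<\infty$.
\end{itemize}

\begin{theorem}
If (C1) holds, $n\to\infty$ and $n/N\to0$, then
\[
E(\tilde\theta_B)=\theta+\sigma^2O(v),\qquad E(\hat\theta_B)=\theta+\sigma^2O(1/n),
\]
and each of $\var(\tilde\theta_B)$ and $\var(\hat\theta_B)$ equals $\{\dot g^2(\mu)+o(1)\}\sigma^2v$.
\end{theorem}

\noindent
This is shown in Appendix E. Their further condition $\sqrt N=o(n)$ is not needed here, although it remains useful for making the bias of $\hat\theta_B$ negligible. For $\dot g(\mu)\ne0$, our variance formula is the same as their $\dot g^2(\mu)\sigma^2v\{1+o(1)\}$. For $\dot g(\mu)=0$, the error term has to be additive, as the variance need not vanish.

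The last result concerns $\SE(\hat\theta_B)=c(B-1)^{-1}\sum_b\{g(\bar X_{(b)})-\hat\theta_B\}^2$.

\begin{theorem}
If (C1) holds, $n,B\to\infty$ and $n/N\to0$, then
\[
E\big\{\SE(\hat\theta_B)\big\}=\{\dot g^2(\mu)+o(1)\}\sigma^2v.
\]
If also $E(X_1^8)<\infty$, then $\var\{\SE(\hat\theta_B)\}=\{\dot g^4(\mu)+o(1)\}\sigma^4v^2\tau$.
\end{theorem}

\noindent
Appendix F gives the proof. The first assertion is that of Pan et al. The second corrects their rate as in Remark 1 and adds a moment condition.

\medskip\noindent{\bf Remark 2.} The moment condition cannot be dropped. Take $g(x)=x^2$, $E(X_1^8)=\infty$ and $K,B\ge2$. The event $\{k_1=1,k_2=2\}$ has positive probability. On it, the sum in $\SE(\hat\theta_B)$ is at least $(\bar X_{(1)}^2-\bar X_{(2)}^2)^2/2$, which is a polynomial of degree four in $X_1$ when the other records are fixed. So $\SE(\hat\theta_B)$ has infinite variance.

\csection{NUMERICAL STUDIES}

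By Theorems 3 and 5, the ratio of $\SE$ to the asymptotic variance of the estimator has standard deviation close to $\sqrt\tau$, provided that $\dot g(\mu)\ne0$. Table 1 of Pan et al.\ reports this standard deviation over 200 replications with normal data, for the mean (their Example 1) and for $g=\sin$ (their Example 2). The table below sets all their entries with $B\ge100$ beside $\sqrt\tau$. No new simulation was run.

\begin{center}
\begin{tabular}{cc|ccc|ccc}
\hline\hline
&&\multicolumn{3}{c|}{$B=100$}&\multicolumn{3}{c}{$B=1000$}\\
$N$&$n$&Ex.\ 1&Ex.\ 2&$\sqrt\tau$&Ex.\ 1&Ex.\ 2&$\sqrt\tau$\\
\hline
$10^4$&$10^2$&0.19&0.19&0.18&0.12&0.12&0.12\\
$10^4$&$10^3$&0.35&0.34&0.39&0.35&0.33&0.37\\
$10^5$&$10^2$&0.14&0.15&0.15&0.05&0.06&0.06\\
$10^5$&$10^3$&0.17&0.18&0.18&0.13&0.12&0.12\\
$10^6$&$10^3$&0.15&0.15&0.15&0.06&0.06&0.06\\
$10^6$&$10^4$&0.19&0.19&0.18&0.14&0.13&0.12\\
\hline\hline
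\end{tabular}
\end{center}

\noindent
The difference is at most $0.02$ in every row with $n/N\le0.01$. It is somewhat larger in the second row, where $n/N=0.1$.

\csection{CONCLUSION}

The variance formula for SAS follows from the second moment of a binomial count and the two facts in (\ref{pi}). The proof makes no further use of the shape of the blocks. It therefore covers any independent, identically distributed subsamples of $n$ distinct records, drawn independently of the data, for which $\max_i\pi_i=(n/N)\{1+o(1)\}$. For blocks that wrap around the end of the file, and for uniformly random subsets, $\pi_i=n/N$, and (\ref{id}) gives the variance exactly as $\sigma^2\{v-(NB)^{-1}\}$. One case left for further study is addressing by a random byte in a file with lines of unequal length, where the starting points depend on the data.

\csection{APPENDIX}
\renewcommand{\theequation}{A.\arabic{equation}}
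\setcounter{equation}{0}

\asection{Appendix A. Proof of Theorem 1}

We have $\XB-\mu=(nB)^{-1}\sum_iM_i(X_i-\mu)$. The counts are independent of the data, so the summands have mean zero and are uncorrelated. Put $\rho=n^{-2}\sum_i\pi_i^2$. Since $M_i$ is binomial and $\sum_i\pi_i=n$,
\begin{equation}\label{id}
\frac{\var(\XB)}{\sigma^2}
=\sum_{i=1}^N\frac{B\pi_i(1-\pi_i)+B^2\pi_i^2}{(nB)^2}
=\frac{1-n\rho}{nB}+\frac{N\rho}{N}.
\end{equation}
The Cauchy--Schwarz inequality and $\pi_i\le n/K$ give, respectively, the two bounds
\begin{equation}\label{rho}
1/N\le\rho\le1/K.
\end{equation}
Thus both numerators on the right of (\ref{id}) are within $n/K$ of $1$. \qed

\asection{Appendix B. Proof of Theorem 2}

Each block mean has variance $\sigma^2/n$. By (\ref{id}),
\[
E\sum_b\big(\bar X_{(b)}-\XB\big)^2=B\big\{\sigma^2/n-\var(\XB)\big\}=(B-1)\sigma^2(1/n-\rho).
\]
Hence $E\{\SE(\XB)\}=\sigma^2v(1-n\rho)$. Subtracting this from $\var(\XB)$ leaves $\sigma^2\{(N+n)\rho-1\}/N$. Both claims now follow from (\ref{rho}), as $N+n-K<2n$. \qed

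\asection{Appendix C. Proof of Lemma 1}

Let $\varepsilon_i=(X_i-\mu)/\sigma$. A product of the $\varepsilon_i$ has mean zero if some index occurs only once. So for constants $a_i$ and $d_i$,
\begin{equation}\label{four}
\begin{split}
E\Big\{\Big(\sum a_i\varepsilon_i\Big)^2\Big(\sum d_i\varepsilon_i\Big)^2\Big\}
={}&\sum a_i^2\sum d_i^2+2\Big(\sum a_id_i\Big)^2\\
&+(\gamma-3)\sum a_i^2d_i^2.
\end{split}
\end{equation}

\noindent{\sc Step 1. Part (i).} The weights $W_i=M_i/(nB)$ sum to one. Applying (\ref{four}) given the weights, and then the Cauchy--Schwarz inequality, we get
\[
E(\XB-\mu)^4\le(\gamma+3)\sigma^4E\Big(\sum W_i^2\Big)^2\le(\gamma+3)\sigma^4\sum E(W_i^3).
\]
Let $\lambda=nB/K$. The $j$th factorial moment of $M_i$ is at most $(B\pi_i)^j$, and $B\pi_i\le\lambda$. Hence $E(M_i^3)\le B\pi_i(1+3\lambda+\lambda^2)\le2B\pi_i(1+\lambda)^2$. Summing over $i$ gives $\sum E(W_i^3)\le2\{(nB)^{-1}+K^{-1}\}^2=O(v^2)$.

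\medskip\noindent{\sc Step 2. Part (ii).} We may assume $E(H_1^m)<\infty$. Draw labels $b_1,\dots,b_m$ uniformly from $\{1,\dots,B\}$, independently of each other and of everything else. Then $E(\bar H^m)=E(H_{b_1}\cdots H_{b_m})$. Given the labels and the starting points, each factor has the unconditional law of $H_1$. By H\"older's inequality, the conditional mean of the product is at most $E(H_1^m)$. It is zero if $S_{b_1}$ meets none of the other $m-1$ blocks. Finally, for $j\ge2$,
\[
P(S_{b_1}\cap S_{b_j}\ne\emptyset)\le P(b_1=b_j)+(2n-1)/K\le1/B+2n/K,
\]
and a union bound finishes the argument. \qed

\asection{Appendix D. Proof of Theorem 3}

Here and below, we discard small terms by the triangle inequality for standard deviations,
\begin{equation}\label{tri}
|\sd(U+V)-\sd(U)|\le\sd(V).
\end{equation}
Let $Z_b=\sqrt n(\bar X_{(b)}-\mu)/\sigma$. Then
\begin{equation}\label{se}
\SE(\XB)=\sigma^2v\,\frac{B}{B-1}\big(\overline{Z^2}-\bar Z^2\big).
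\end{equation}
By Lemma 1(i), $\var(\bar Z^2)\le E(\bar Z^4)=O(c^2)=o(\tau)$. It remains to show that
\begin{equation}\label{zz}
\var\big(\overline{Z^2}\big)=\tau\{1+o(1)\}.
\end{equation}

Let $t=|S_1\cap S_2|/n=(1-|k_1-k_2|/n)_+$. Given the starting points, each $Z_b^2$ has mean $1$. So (\ref{four}) yields
\[
\var(Z_1^2)=2+\frac{\gamma-3}n,\qquad\cov(Z_1^2,Z_2^2)=2E(t^2)+\frac{\gamma-3}nE(t).
\]
The last term is $o(n/N)$, because $E(t)\le2n/K$. Uniformly in $|j|<n$, we have $P(k_1-k_2=j)=(K-|j|)/K^2\sim1/N$. Therefore
\[
E(t^2)\sim\frac1N\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)^2\sim\frac{2n}{3N}.
\]
Now (\ref{zz}) follows from $\var(\overline{Z^2})=B^{-1}\var(Z_1^2)+(1-B^{-1})\cov(Z_1^2,Z_2^2)$. \qed

\asection{Appendix E. Proof of Theorem 4}

Let $r(x)=g(x)-\theta-\dot g(\mu)(x-\mu)$. By (C1), $|r(x)|\le C_{\max}(x-\mu)^2/2$. Each estimator equals $\theta+\dot g(\mu)(\XB-\mu)$ plus a remainder. The remainder is $r(\XB)$ for $\tilde\theta_B$ and $B^{-1}\sum_br(\bar X_{(b)})$ for $\hat\theta_B$. The absolute biases are thus at most $C_{\max}\var(\XB)/2$ and $C_{\max}\sigma^2/(2n)$.

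By Lemma 1(i), the first remainder has variance $O(v^2)$. The same bound with $B=1$ gives $\var\{r(\bar X_{(1)})\}=O(n^{-2})$. By Lemma 1(ii), applied after centering, the second remainder then has variance $O(c/n^2)=O(v/n)$. Both variances are $o(v)$, since $v\le2/n\to0$. Theorem 1 and (\ref{tri}) give the result. \qed

\asection{Appendix F. Proof of Theorem 5}

Put $Y_b=\sqrt n\{g(\bar X_{(b)})-Eg(\bar X_{(b)})\}/\sigma$ and $R_b=Y_b-\dot g(\mu)Z_b$. Both have mean zero, and the bound on $r$ gives
\begin{equation}\label{R}
|R_b|\le C_{\max}\,\sigma\,(Z_b^2+1)/(2\sqrt n).
\end{equation}
Moreover, $\SE(\hat\theta_B)$ is the right side of (\ref{se}) with $Y$ in place of $Z$.

\medskip\noindent{\sc Step 1. The mean.} Since $E(Z_1^4)$ is bounded, (\ref{R}) implies $E(R_1^2)\to0$. Hence $E(\overline{Y^2})=E(Y_1^2)\to\dot g^2(\mu)$. Lemma 1(ii) gives $E(\bar Y^2)=O(c)\to0$, and the first assertion follows.

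\medskip\noindent{\sc Step 2. The variance.} In the expansion of $E(\varepsilon_1+\dots+\varepsilon_n)^8$, only the $O(n^4)$ terms in which every index is repeated can be nonzero. So $E(Z_1^8)$ is bounded, and $E(R_1^4)\to0$ by (\ref{R}). Let
\[
D_b=Y_b^2-\dot g^2(\mu)Z_b^2=R_b\{2\dot g(\mu)Z_b+R_b\}.
\]
The Cauchy--Schwarz inequality gives $E(D_1^2)\to0$. By Lemma 1,
\[
\var(\bar D)=o(c),\qquad E(\bar Y^4)\le8\dot g^4(\mu)E(\bar Z^4)+8E(\bar R^4)=o(c).
\]
Thus $\overline{Y^2}-\bar Y^2$ differs from $\dot g^2(\mu)\overline{Z^2}$ by the term $\bar D-\bar Y^2$, whose variance is $o(\tau)$. The second assertion follows from (\ref{tri}) and (\ref{zz}). \qed

\begin{center}{\bf\large REFERENCES}\end{center}
\begin{description}
\item Blom, G. (1976), ``Some properties of incomplete $U$-statistics,'' {\it Biometrika}, 63, 573--580.
\item Efron, B. (1979), ``Bootstrap methods: another look at the jackknife,'' {\it The Annals of Statistics}, 7, 1--26.
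\item Kish, L. (1965), {\it Survey Sampling}, New York: Wiley.
\item K\"unsch, H. R. (1989), ``The jackknife and the bootstrap for general stationary observations,'' {\it The Annals of Statistics}, 17, 1217--1241.
\item Li, X., Gao, Y., Chang, H., et al.\ (2024), ``A selective review on statistical methods for massive data computation: distributed computing, subsampling, and minibatch techniques,'' arXiv:2403.11163.
\item Liu, R. Y. and Singh, K. (1992), ``Moving blocks jackknife and bootstrap capture weak dependence,'' in {\it Exploring the Limits of Bootstrap}, New York: Wiley, 225--248.
\item Meketon, M. S. and Schmeiser, B. (1984), ``Overlapping batch means: something for nothing?'' {\it Proceedings of the 1984 Winter Simulation Conference}, 227--230.
\item Pan, R., Zhu, Y., Guo, B., Zhu, X., and Wang, H. (2021), ``A sequential addressing subsampling method for massive data analysis under memory constraint,'' arXiv:2110.00936.
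\item Politis, D. N. (2021), ``Scalable subsampling: computation, aggregation and inference,'' arXiv:2112.06434.
\item Politis, D. N. and Romano, J. P. (1992), ``A circular block-resampling procedure for stationary data,'' in {\it Exploring the Limits of Bootstrap}, New York: Wiley, 263--270.
\item Politis, D. N. and Romano, J. P. (1994), ``Large sample confidence regions based on subsamples under minimal assumptions,'' {\it The Annals of Statistics}, 22, 2031--2050.
\item Zou, T., Li, X., Liang, X., and Wang, H. (2021), ``On the subbagging estimation for massive data,'' arXiv:2103.00631.
\end{description}

\end{document}
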